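# What Can a Convolutionally Low-Rank Model Learn? Universality of LbCNNM and the Cost of Orthonormality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-Based Convolution Nuclear Norm Minimization (LbCNNM), introduced by Liu [2], forecasts a series by minimizing the nuclear norm of the convolution matrix of an orthonormal transform of the series. Its exact guarantees cover finite unions of subspaces. We ask which forecasting rules the model can express as the transformation varies, and at what kernel size. We prove that the uniform limits of LbCNNM forecasters are exactly the continuous scale-equivariant rules. For positive series with $p$ observations, kernel size $O(\epsilon^{-(p-1)/s})$ gives accuracy $\epsilon$ for every rule of smoothness $s$. At polynomial numerical precision this is optimal up to a logarithm. For sign-changing series, orthonormality changes the exponent: with the full kernel and $p\ge4$, one-step Lipschitz rules require size $\epsilon^{-(2p-4)+o(1)}$, and this size suffices. Finally, when half of the series is observed, a kernel linear in the model size forecasts bounded positive polynomial recursions to any accuracy. These include chaotic series that no transformation makes convolutionally low-rank.

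**Index Terms:** time series forecasting, convolution nuclear norm, tight frames, universal approximation, spherical harmonics.

## 1 Introduction

Univariate forecasting asks for the future $v\in\mathbb R^h$ of a series, given its past $u\in\mathbb R^p$. Here $h$ is the forecast horizon and $m=p+h$ is the model size. Liu and Zhang [1] treated this as a completion problem and minimized the nuclear norm of a convolution matrix. To handle trends and dynamics, Liu [2] inserted a learnable matrix $A\in\mathbb R^{q\times m}$ and obtained LbCNNM:

$$\min_{x\in\mathbb R^m}\|\mathcal A_k(Ax)\|_*\quad\text{s.t.}\quad (x_1,\dots,x_p)=u,\qquad\text{where }A^TA=I_m.\tag{1}$$

Here $\mathcal A_k(z)=[z,Tz,\dots,T^{k-1}z]$, $T$ is the circular shift, and $k\le q$ is the kernel size.

It is shown in [2] that (1) recovers a series $y$ if $\mathcal A_k(Ay)$ has small rank and coherence. Such series lie in finitely many subspaces, on each of which the guaranteed forecast is linear. Later papers give recovery guarantees for variants of the convolution nuclear norm [3], [4]. But (1) returns a forecast for every past, so it defines a prediction function with parameter $A$, as remarked in [5]. To our knowledge, the range of this parametrization has not been studied.

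**Problem 1.1 (Expressible Rules).** *Which maps from past to future can be uniformly approximated by the minimizers of (1), and how large must the kernel be?*

There are reasons to expect a narrow answer. The program has no auxiliary variables. When $k=q$ its objective is a sum of Euclidean seminorms, and such sums are not dense among norms in dimension three or more [11]. Orthonormality also prevents us from weighting the terms freely. Nevertheless, we prove the following.

- **LbCNNM is universal.** Continuity and scale equivariance are the only restrictions on the rules it can approximate.
- **On positive series, the kernel size acts as the width of a neural network.** One Fourier coefficient simulates one sigmoidal neuron. This gives the exponent $(p-1)/s$ for every smoothness $s$, which increasing $q$ cannot improve at polynomial precision.
- **On sign-changing series, orthonormality has a sharp cost.** For one-step Lipschitz rules and $k=q$, the exponent is $2p-4$ instead of $p-1$.
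- **Nonlinear dynamics need neither low rank nor a large kernel.** For polynomial recursions, the kernel size does not depend on the accuracy.

The closest earlier results concern solution maps of general convex programs [6], [7], [8], and metric projections in general finite-dimensional norms [9]. For functions of $d$ variables, Jin et al. [8] approximate $C^2$ targets by one linear program with auxiliary variables and $O(\epsilon^{-d/2})$ constraints. They reach $O(\epsilon^{-d/s})$ by composing up to $2s$ layers of programs. We obtain the latter rate with the single program (1). Unser and Ducotterd [10] give architectures that approximate every norm. Our minimizers are universal although the norms we use are not. Our proofs borrow Mhaskar's polynomial approach to shallow networks [12], and the use of spherical harmonics for networks [13] and for lower bounds on zonotopes [14].

Section 2 collects preliminaries. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

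## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

We write $x=(u,v)$, and $\|\cdot\|$ is the Euclidean or operator norm. The unit sphere $\mathbb S\subset\mathbb R^p$ carries its geodesic distance and uniform probability measure. A number $\Lambda\ge2$ is fixed throughout. Unless stated otherwise, constants $c,C>0$ depend only on $m$, $\Lambda$ and the parameters $s,\eta$ below. The accuracy $\epsilon$ is assumed small in terms of the same quantities.

### 2.2 Forecasting Rules

Define
$$N_A(x)=k^{-1/2}\|\mathcal A_k(Ax)\|_*,\qquad F_A^\gamma(u)=\{v:N_A(u,v)\le\min_{v'}N_A(u,v')+\gamma\}.$$
Then $F_A=F_A^0$ is the set of forecasts, and $F_A^\gamma$ contains the possible outputs of a solver with tolerance $\gamma$.

**Definition 2.1.** An orthonormal $A$ *realizes* a rule $f$ *within* $\epsilon$ if $\|v-f(u)\|\le\epsilon$ for every $u$ in the domain of $f$ and every $v\in F_A(u)$. It does so *at precision* $\gamma$ if this holds for every $v\in F_A^\gamma(u)$. Kernel size $k_0$ *suffices* if such an $A$ exists for every $k\ge k_0$ and every multiple $q$ of $k$.

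This covers both settings used in [2], namely $k=q/2$ and $k=q$.

Since $F_A(tu)=tF_A(u)$ for real $t\ne0$, we normalize the past. We use two classes of rules.

- *Positive series.* Let $\mathbb B=\{1\}\times[1/\Lambda,\Lambda]^{p-1}$. For an integer $s\ge1$, the class $\mathcal W_s$ consists of the continuous maps $f:\mathbb B\to[1/\Lambda,\Lambda]^h$ whose weak partial derivatives of orders $1,\dots,s$ are bounded by $\Lambda$. A rule that is not scale-equivariant takes this form after the constant $1$ is prepended to the series.
- *Sign-changing series.* The class $\mathcal L$ consists of the odd $\Lambda$-Lipschitz maps $f:\mathbb S\to\mathbb R^h$.

### 2.3 Convolution Matrix

The matrix $\mathcal A_k(z)$ is the product of a unitary matrix, the diagonal matrix of Fourier coefficients $\hat z$, and a $q\times k$ Vandermonde matrix with distinct nodes. Hence
$$\operatorname{rank}\mathcal A_k(z)=\min(k,\|\hat z\|_0).\tag{2}$$

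A *block* is a real matrix with $m$ columns and at most two rows. Blocks $B_1,\dots,B_J$ are *tight* if $\sum_jB_j^TB_j=I_m$.

**Lemma 2.1.** *If $B_1,\dots,B_J$ are tight, $k>2J$ and $k\mid q$, then some orthonormal $A$ satisfies $N_A(x)=\sqrt2\sum_j\|B_jx\|$. Conversely, if $k=q$, then every $N_A$ equals $\sum_{j=1}^q\|B_jx\|$ for some tight blocks.*

*Proof.* Pad each block to two rows, and put
$$(Ax)_t=\sqrt{2/q}\sum_{j=1}^J\big[(B_jx)_1\cos(2\pi jt/k)+(B_jx)_2\sin(2\pi jt/k)\big].$$
The normalized sinusoids are orthonormal, so $A^TA=I_m$. With $\omega=e^{2\pi i/k}$ we have $(Ax)_t=q^{-1/2}\sum_{0<|j|\le J}z_j\omega^{jt}$, where $|z_{\pm j}|=\|B_jx\|/\sqrt2$. The $(t,r+1)$ entry of $\mathcal A_k(Ax)$ is
$$\sum_j\sqrt k\,z_j\,\frac{\omega^{jt}}{\sqrt q}\,\frac{\omega^{-jr}}{\sqrt k}.$$
Up to phases this is a singular value decomposition, so $N_A(x)=\sum_j|z_j|$.

If $k=q$, the same computation applies to any $A$ with all $q$ frequencies. Take $B_jx=(\operatorname{Re}z_j,\operatorname{Im}z_j)$. ∎

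### 2.4 Spherical Harmonics

Let $p\ge4$. Let $\Pi_D$ denote the polynomials of degree at most $D$ on $\mathbb S$, and put $\|g\|_{H^1}^2=\|g\|_2^2+\|\nabla g\|_2^2$. We use the following classical facts [15], [16].

**Polynomial inequalities.** For $g\in\Pi_D$, Bernstein's inequality gives $\|\nabla g\|_\infty\le D\|g\|_\infty$ and $\|g\|_{C^j}\le C_jD^{j-1}\|g\|_{C^1}$. Nikolskii's inequality gives $\|g\|_\infty\le CD^p\|g\|_2$.

**Gegenbauer polynomials.** The zonal polynomial $P_{l,p}$, normalized by $P_{l,p}(1)=1$, obeys
$$|P_{l,p}(\cos\vartheta)|\le\min\{1,C(l\sin\vartheta)^{1-p/2}\},\qquad P_{l,p}'=\tfrac{l(l+p-2)}{p-1}P_{l-1,p+2}.\tag{3}$$
A harmonic $Y$ of degree $l$ has mean $P_{l,p}(\theta)Y(e)$ on the *slice* $\{u\in\mathbb S:\langle e,u\rangle=\theta\}$, where $e\in\mathbb S$.

**Cap transform.** Put
$$H_\theta\rho(u)=\int\rho(w)\operatorname{sign}(\langle w,u\rangle+\theta)\,dw.$$
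By the Funk–Hecke formula, $H_\theta$ multiplies harmonics of degree $l$ by a number $\lambda_l(\theta)$. The function $\lambda_0$ is odd and smooth on $[-\frac12,\frac12]$, with $\lambda_0'\ge c$. For $l\ge1$,
$$\lambda_l(\theta)=c_p(1-\theta^2)^{(p-1)/2}P_{l-1,p+2}(-\theta).$$
We have $\lambda_l(0)=0$ for even $l$, and $|P_{2i,p+2}(0)|=\prod_{j\le i}\frac{2j-1}{2j+p-1}$. Together with (3), this gives
$$|\lambda_l^{(j)}(\theta)|\le C_j(1+l)^{j-p/2}\quad(|\theta|\le\tfrac12),\qquad|\lambda_l(0)|\ge c\,l^{-p/2}\quad(l\text{ odd}).\tag{4}$$

**Jackson operators** [17]. There is a zonal averaging operator $K_D$, with a nonnegative polynomial kernel of degree at most $D$, whose mean squared displacement is at most $C/D^2$. It preserves parity and contracts $L^2$. Its multiplier in degree $l$ is at least $1-Cl^2/D^2$. If $f$ is $\Lambda$-Lipschitz, then $K_Df$ is $C$-Lipschitz and $\|K_Df-f\|_\infty\le C/D$.

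## 3 Analyses

### 3.1 Kernel Size and Accuracy

**Theorem 3.1 (Positive Series).** *Let $p\ge2$.*

*(a) For every $f\in\mathcal W_s$, kernel size $C\epsilon^{-(p-1)/s}$ suffices to realize $f$ within $\epsilon$ at precision $\epsilon^C$.*

*(b) Let $0<\gamma\le1$. Suppose every $f\in\mathcal W_s$ is realized within $\epsilon$ at precision $\gamma$ with kernel size $k$, where $q$ and $A$ may depend on $f$. Then*
$$k\log(2k/\gamma)\ge c\,\epsilon^{-(p-1)/s}.$$

For Lipschitz rules the exponent is $p-1$, as counting parameters would predict. The sphere also has dimension $p-1$, but there this prediction is wrong.

**Theorem 3.2 (Sign-Changing Series).** *Let $p\ge4$.*

*(a) For every $\eta>0$ and $f\in\mathcal L$, kernel size $C\epsilon^{-(2p-4)-\eta}$ suffices to realize $f$ within $\epsilon$.*

*(b) Let $h=1$ and $k=q$. For each $\epsilon$ there is $f\in\mathcal L$ such that every orthonormal $A$ realizing $f$ within $\epsilon$ has*
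$$k\ge c\,\epsilon^{-(2p-4)}\big/\log^{2p+4}(1/\epsilon).$$

Part (b) makes no assumption about numerical precision.

### 3.2 Universality and Dynamics

**Theorem 3.3 (Universality).** *Let $p,h\ge1$. A map $f:\mathbb S\to\mathbb R^h$ can be realized within every $\epsilon>0$, by some $k,q,A$, if and only if it is continuous and odd. In that case, for each $\epsilon$ some kernel size suffices.*

For structured rules, the kernel need not grow with the accuracy.

**Theorem 3.4 (Dynamics).** *Let $g$ be a polynomial of degree $n$ in $d<p$ variables. Let $\mathcal Y$ be the set of $y\in\{1\}\times[1/\Lambda,\Lambda]^{m-1}$ with $y_t=g(y_{t-1},\dots,y_{t-d})$ for all $t>p$. Suppose that*
$$k\ge C(d,n,\Lambda)\,m^2/p\qquad\text{and}\qquad k\mid q.$$
*Then for every $\epsilon>0$ there is an orthonormal $A$ such that, for the past of every $y\in\mathcal Y$, every solution $x$ of (1) satisfies $\|x-y\|\le\epsilon$.*

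In the range $m\ge2h$ used in [2], this kernel size is $O(m)$.

### 3.3 Discussions

**On Low-Rankness.** The logistic map $g(\xi)=3.9\,\xi(1-\xi)$ preserves $[0.09,0.975]$. So Theorem 3.4, with $\Lambda=12$, applies to the series $y(\xi)=(1,\xi,g(\xi),g(g(\xi)),\dots)$ for $\xi$ in that interval.

The entries of $y(\xi)$ are polynomials of distinct degrees. A nonzero linear form therefore vanishes on $y(\xi)$ for only finitely many $\xi$. By (2), for every $A$ and all but finitely many $\xi$, the rank of $\mathcal A_k(Ay(\xi))$ is the largest attained on all of $\mathbb R^m$.

Near such a series the rank is constant and the coherences of [2] are continuous. If the strict sampling condition of [2, Theorem 3.1] held there, it would hold for two series with the same past, which is impossible. These forecasts are thus outside the reach of the low-rank guarantee.

**On Orthonormality.** Tightness forces the blocks to give each future entry total squared weight one. On positive series, almost all of this weight can be placed on rows that never change sign and whose effects cancel. On the sphere, every hyperplane meets the graph of an odd rule, so every row resists changes of the forecast somewhere. The lower bound measures this resistance.

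Without tightness, our construction needs only $\epsilon^{-p-o(1)}$ rows (see the end of Section 4.2.2). Likewise, one can extend $f\in\mathcal L$ homogeneously, add a constant to the series and prepend a $1$. Theorem 3.1 then gives kernel size $O(\epsilon^{-p})$. Shifting the data to be positive, which [2] does for the sake of its error metrics, can therefore lower the exponent from $2p-4$ to $p$.

**On the Scope of the Results.** The upper bounds show that suitable transformations exist for a given horizon. They do not show that the PCA or PCP learning algorithms of [2] find them. Theorem 3.4 gives no polynomial bound on the required precision. Theorem 3.2(b) is proved for $k=q$ and $h=1$ only, and we do not know whether it holds for $k=q/2$.

## 4 Mathematical Proofs

### 4.1 Proof of Theorem 3.1

Let $\mathcal X=[1/(2\Lambda),2\Lambda]^m$.

#### 4.1.1 Removing the Orthonormality Constraint

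**Lemma 4.1.** *There are $J_0\le C(\Lambda)m^2/p$ and $c_1>0$ with the following property. Let $\nu(x)=\sum_{j\le J}\|B_jx\|$ for arbitrary blocks, and let $\tau>0$ obey $\tau^2\sum_j\|B_j\|^2\le c_1$. If $k>2(J+J_0)$ and $k\mid q$, then some orthonormal $A$ and linear form $\ell$ satisfy*
$$N_A(u,v)=\sqrt2\,\tau\,\nu(u,v)+\ell(u)\qquad\text{on }\mathcal X.$$

*Proof.* Put
$$\kappa=4\Lambda^2,\quad a=\kappa m/p,\quad R=\lceil8\kappa a^2p\rceil,\quad z=(a\mathbf 1_p,-\mathbf 1_h),\quad w=z/\|z\|.$$
Then $\|z\|^2\le2a^2p$. If $x\in\mathcal X$ has smallest entry $x_{\min}$, then $0<\langle z,x\rangle\le\kappa ap\,x_{\min}$. The matrix
$$E_\theta=\begin{bmatrix}I_m-(1-\cos\theta)ww^T\\ R^{-1/2}\sin\theta\;\mathbf 1_Rw^T\end{bmatrix}$$
is orthonormal and has $J_0=m+R$ rows. Moreover $E_\theta^T\mathbf 1=\mathbf 1+\chi(\theta)w$, where
$$\chi(\theta)=\sqrt R\sin\theta-(1-\cos\theta)\langle w,\mathbf 1\rangle.$$

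Define $\theta_0\in(0,\pi/2)$ by $\sin\theta_0=2\|z\|/\sqrt R$. For $0\le\theta\le\theta_0$ we have $1-\cos\theta\le4\|z\|^2/R$. Hence
$$\chi(\theta_0)\ge2\|z\|-4\|z\|ap/R\ge\|z\|.$$
Since $\chi(0)=0$, we can fix $\theta\in(0,\theta_0]$ with $\chi(\theta)=\|z\|$. Then $E_\theta^T\mathbf 1=\mathbf 1+z$ vanishes on the future coordinates.

For $x\in\mathcal X$, all entries of $E_\theta x$ are positive. This is clear for the last $R$ entries. For the first $m$, it follows from
$$(1-\cos\theta)w_i\langle w,x\rangle\le4a\langle z,x\rangle/R\le x_{\min}/2.$$

Write $I_m-\tau^2\sum_jB_j^TB_j=G^TG$, with $G$ lower triangular and of positive diagonal. This Cholesky factor, taken in reversed order, tends to $I_m$ as $c_1\to0$. For small $c_1$, the vector $E_\theta Gx$ is therefore still positive on the compact set $\mathcal X$. There,
$$\|E_\theta Gx\|_1=\langle\mathbf 1+z,Gx\rangle.$$
This depends only on $u$, because $G$ is lower triangular. The blocks $\tau B_j$ and the rows of $E_\theta G$ are together tight, so Lemma 2.1 applies. ∎

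#### 4.1.2 Fourier Coefficients as Neurons

Let $\sigma(t)=t/\sqrt{1+t^2}$. A *network* of width $W$ and mass $M$ is a function
$$g(y)=\sum_{j\le W}c_j\sigma(\langle w_j,y\rangle),\qquad c_j\ge0,\quad\sum_jc_j=M,$$
of vectors $y$ with $y_1=1$. Since $\sigma$ is odd, requiring $c_j\ge0$ loses nothing.

For $0<\delta<1$, consider the sum of $W+1$ block norms
$$\nu_g(y,t)=\delta^{-2}\|(y_1,\delta t)\|+\delta^{-1}\sum_jc_j\|(y_1,\langle w_j,y\rangle-\delta t)\|.$$
The function $\sqrt{1+t^2}$ has derivative $\sigma$ and second derivative in $[0,1]$, and it equals $1+t^2/2+O(t^4)$. By Taylor's formula there is a function $\nu_g^0$ such that
$$\left|\nu_g(y,t)-\nu_g^0(y)-\tfrac12(t-g(y))^2\right|\le C(1+M)\delta\qquad(y_1=1,\ |t|\le2\Lambda).\tag{5}$$

The width in the next lemma is Mhaskar's [12]. We give a proof because we also need polynomial bounds on the weights.

**Lemma 4.2.** *Each coordinate $f$ of a rule in $\mathcal W_s$ is within $\epsilon$ on $\mathbb B$ of a network with $W\le C\epsilon^{-(p-1)/s}$ and $M,\|w_j\|\le\epsilon^{-C}$.*

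*Proof.* Let $L=\lceil C\epsilon^{-1/s}\rceil$ and write $u=(1,\xi)$. Extend $f$ to a periodic function of the same smoothness on a larger cube. By Jackson's theorem, $f$ is within $\epsilon/2$ of a combination, with bounded coefficients, of $O(L^{p-1})$ functions $\cos(\langle\omega,\xi\rangle+\phi)$ with $\|\omega\|\le CL$.

Put $r=\log L$. The Bessel integral for the Fourier transform of $\sigma'(t)=(1+t^2)^{-3/2}$ gives
$$\beta:=\int_{\mathbb R}\sigma'(t)\cos(rt)\,dt=2r\int_0^\infty e^{-r\cosh t}\cosh t\,dt\ge2e^{-r}=2/L.$$
Also $\beta\cos y=\int r^{-1}\sigma'((y-b)/r)\cos b\,db$. Truncate this integral at $\pm R$, where $\cos R=0$, and integrate by parts. For $|y|\le R/2$ we obtain
$$\cos y=-\beta^{-1}\int_{-R}^R\sigma\Big(\frac{y-b}{r}\Big)\sin b\,db+O(Lr^2/R^2).$$
Take $R$ of the order of a large fixed power of $L$, and pass to Riemann sums. Then $f$ is within $3\epsilon/4$ of a network of some finite width, with $M,\|w_j\|\le L^C$. In this network each $\langle w_j,u\rangle$ ranges over an interval of length at most $CL/\log L$.

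The function $\sigma$ is analytic and bounded on the strip $|\operatorname{Im}t|\le1/2$. By Bernstein's ellipse theorem, each neuron is within $CL\exp(-cD\log L/L)$ of a polynomial of degree $D$ in $\xi$. For $D$ a large constant multiple of $L$, this error is at most $\epsilon/(8M)$.

These polynomials lie in a space of dimension $O(L^{p-1})$. By Carathéodory's theorem, their convex combination with weights $c_j/M$ equals a convex combination of $O(L^{p-1})$ of them. Using the new weights on the corresponding neurons changes the network by at most $\epsilon/4$. ∎

#### 4.1.3 Upper Bound

By Lemma 4.2, choose networks $g=(g_1,\dots,g_h)$ with $\|f-g\|\le\epsilon/2$ on $\mathbb B$. Put $\nu(u,v)=\sum_i\nu_{g_i}(u,v_i)$. Take $\delta=\epsilon^C$, so that the $h$ errors in (5) total at most $\epsilon^2/32$.

If $\|v-g(u)\|=\epsilon/2$, then $(u,v)$ and $(u,g(u))$ lie in $\mathcal X$, and
$$\nu(u,v)-\nu(u,g(u))\ge\epsilon^2/16.$$
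Apply Lemma 4.1, with $\tau$ a sufficiently large fixed power of $\epsilon$. For these $v$ we get
$$N_A(u,v)>N_A(u,g(u))+\gamma,\qquad\gamma=\tau\epsilon^2/16.$$
By convexity, the same inequality holds whenever $\|v-g(u)\|\ge\epsilon/2$. So $F_A^\gamma(u)$ lies within $\epsilon$ of $f(u)$. This proves (a).

#### 4.1.4 Lower Bound

We have $N_A(x)=\operatorname{tr}\sqrt{Q_A(x)}$, where the $k\times k$ matrix $Q_A(x)$ has entries $k^{-1}x^TA^TT^{|i-j|}Ax$. So, whatever $q$ is, $N_A$ is determined by the $km^2$ entries of the matrices $A^TT^jA$, $0\le j<k$. These entries lie in $[-1,1]$.

If the entries for $A$ and $A'$ differ by at most $\zeta$, then $\|Q_A(x)-Q_{A'}(x)\|\le m\zeta\|x\|^2$. Weyl's inequality gives
$$|N_A(x)-N_{A'}(x)|\le k\sqrt{m\zeta}\,\|x\|.$$
For $\zeta=c(\gamma/k)^2$, this is at most $\gamma/2$ on $\mathcal X$. Partition the parameter cube into at most $(C/\zeta)^{km^2}$ cells of side $\zeta$.

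Suppose that $A$ and $A'$ lie in one cell and realize $f$ and $f'$. Take $v\in F_A(u)$ and $v'\in F_{A'}(u)$. Both $(u,v)$ and $(u,v')$ lie in $\mathcal X$, so
$$N_{A'}(u,v)\le N_A(u,v)+\gamma/2\le N_A(u,v')+\gamma/2\le N_{A'}(u,v')+\gamma.$$
Thus $v\in F_{A'}^\gamma(u)$, and $\|f(u)-f'(u)\|\le2\epsilon$.

On the other hand, add to the constant rule $\mathbf 1$ any subset of $c\epsilon^{-(p-1)/s}$ disjoint smooth bumps of height $3\epsilon$ and width $C\epsilon^{1/s}$. The resulting rules lie in $\mathcal W_s$ and are pairwise $3\epsilon$ apart, so they need distinct cells. Taking logarithms proves (b). ∎

### 4.2 Proof of Theorem 3.2

#### 4.2.1 Inverting the Cap Transform with Nonnegative Weights

Convexity allows only nonnegative weights. In addition, the caps move with the forecast. The following lemma handles both constraints.

**Lemma 4.3.** *Let $p\ge4$, let $D$ be large, and put $\delta=D^{1-p/2-\eta}$. Let $f\in\Pi_D$ be odd with $\|f\|_{C^1}\le C$, and define $\mathcal H\rho(u)=H_{\delta f(u)}\rho(u)$. For every odd $g\in\Pi_D$ there is a polynomial $\rho\ge0$ with*
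$$\|\rho\|_2\le CD^{p/2-1}\|g\|_{H^1},\qquad\|\mathcal H\rho-g\|_\infty\le D^{-2}\|g\|_{H^1}.$$

*Proof.* Fix $r=\lceil(p+3)/\eta\rceil$. We describe one correction step for an odd $g\in\Pi_{bD}$, where $b$ is a constant.

Choose $K=K_{b'D}$ with multipliers at least $1/2$ on $\Pi_{bD}$. Let $\alpha\in\Pi_{bD}$ be the odd solution of $H_0K\alpha=g$, and put
$$\rho=K(\alpha+|\alpha|)\ge0.$$
Since $K|\alpha|$ is even, $H_0\rho=g$. By (4), $\|\rho\|_2\le CD^{p/2-1}\|g\|_{H^1}$.

Because $p\ge4$ and $\rho\in\Pi_{b'D}$, (4) also gives
$$\|\partial_\theta^jH_\theta\rho\|_{H^1}\le C_jD^{j-1}\|\rho\|_2\qquad(j\ge1,\ |\theta|\le\tfrac12).\tag{6}$$
Taylor's formula in $\theta$ gives $\mathcal H\rho=g-g^*+e$, where $e$ is the remainder and
$$g^*=-\sum_{j=1}^r\frac{(\delta f)^j}{j!}\,\partial_\theta^jH_\theta\rho\,\Big|_{\theta=0}.$$
The function $g^*$ lies in $\Pi_{(b'+r)D}$. It is odd, because $f$ is odd and $H_{-\theta}\rho(-u)=-H_\theta\rho(u)$.

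Multiplication by $f$ is bounded on $H^1$, and $\delta D\le D^{-\eta}$. So (6) and Nikolskii's inequality yield
$$\|g^*\|_{H^1}\le C\delta\|\rho\|_2\le CD^{-\eta}\|g\|_{H^1},$$
$$\|e\|_\infty\le CD^p(\delta D)^r\delta\|\rho\|_2\le CD^{-3}\|g\|_{H^1}.$$

We now have $g=\mathcal H\rho+g^*-e$. Repeat the step on $g^*$, for $r$ steps in all, and add the resulting densities. As $r$ is fixed, all degrees stay $O(D)$ and all constants stay bounded. The last residual has sup norm at most $CD^{p-r\eta}\|g\|_{H^1}\le CD^{-3}\|g\|_{H^1}$. Since $\mathcal H$ is linear, the lemma follows. ∎

#### 4.2.2 Upper Bound

Let $L$ be a large integer, and put
$$D=\lceil L^{1+\eta}\rceil,\qquad\delta=D^{1-p/2-\eta}\le1/L,\qquad b=1/(2\sqrt h).$$
We construct blocks for one future entry $t$ and the corresponding coordinate $f$ of the rule. At the cost of an error $C/L$, replace $f$ by $K_Lf$. Then $f\in\Pi_L$ is odd, and $\|f\|_{C^j}\le C_jL^{j-1}$ for $j\ge1$.

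*Step 1: two heavy blocks.* For a vector $a\in\mathbb R^p$ with $\|a\|\le b$, take the blocks
$$2^{-1/2}\,(t\pm\langle a,u\rangle,\ bu_1).$$
Their squared norms add up to $t^2$ plus a quadratic form in $u$ that is at most $2b^2\|u\|^2$. The sum of their norms has the $t$-subgradient
$$\Psi(u,t)=2^{-1/2}\sum_\pm\psi(t\pm\langle a,u\rangle,bu_1),\qquad\psi(y,z)=\frac{y}{\sqrt{y^2+z^2}},\quad\psi(0,0)=0.$$

Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\tilde\psi=\chi(L\sqrt{y^2+z^2})\,\psi$. Let $g_0(u)$ be $\Psi(u,f(u))$ with $\tilde\psi$ in place of $\psi$. Then
$$\Psi(u,f(u)-1/L)\le g_0(u)\le\Psi(u,f(u)+1/L).\tag{7}$$
Indeed, $\psi$ is nondecreasing in $y$. Where $\tilde\psi\ne\psi$, we have $|y|<1/L$, and $\tilde\psi$ lies between $0$ and $\psi$.

The derivatives of $\tilde\psi$ of order $j$ are at most $C_j(y^2+z^2+L^{-2})^{-j/2}$. Hence $\|g_0\|_{C^j}\le C_jL^j$, and
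$$\|\nabla g_0(u)\|^2\le C\sum_\pm\big[(f(u)\pm\langle a,u\rangle)^2+b^2u_1^2+L^{-2}\big]^{-1}.$$
If $a$ is uniform in the ball of radius $b$, then $\langle a,u\rangle$ has bounded density. The right side then has expectation at most $C/(|u_1|+1/L)$, whose integral over $\mathbb S$ is $O(\log L)$. Fix $a$ with $\|g_0\|_{H^1}^2\le C\log L$.

*Step 2: a density that cancels the heavy blocks on the graph of $f$.* The odd function $g_1=-g_0-\lambda_0(\delta f)/\delta$ satisfies the same $C^j$ and $H^1$ bounds as $g_0$. Let $g$ be its orthogonal projection onto $\Pi_D$.

The degree-$l$ component of $g_1$ has sup norm at most $C_jl^p(L/l)^{2j}$ for every $j$. Taking $j$ large in terms of $\eta$ gives $\|g-g_1\|_\infty\le1/L$.

Apply Lemma 4.3 to $g$, and add the constant $1/\delta$ to the resulting density. We obtain $\rho\ge1/\delta$ with
$$M:=\int\rho\le2/\delta,\qquad|H_{\delta f(u)}\rho(u)+g_0(u)|\le2/L.\tag{8}$$
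Since $\rho\ge1/\delta$ and $\lambda_0'\ge c$, the function $t\mapsto H_{\delta t}\rho(u)$ increases at rate at least $c$ for $|\delta t|\le1/2$.

*Step 3: light rows.* Let $J=\lceil16h\delta^{-4}\rceil$, and draw $w_1,\dots,w_J$ independently with density $\rho/M$. For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies is $O(\sqrt{V/J})$ [18, Section 8.3]. Applying this to half-spaces, we fix a sample with
$$\sup_{u,\theta}\Big|\frac MJ\sum_j\operatorname{sign}(\langle w_j,u\rangle+\theta)-H_\theta\rho(u)\Big|\le\frac{CM}{\sqrt J}\le C\delta.\tag{9}$$
Put $\beta=M/(\delta\sqrt J)\le b$ and $\bar w=J^{-1}\sum_jw_j$. Take the rows
$$\beta J^{-1/2}(\langle w_j,u\rangle+\delta t)\quad(j\le J),\qquad\beta(\langle\bar w,u\rangle-\delta t).$$
In the sum of their squares, the cross terms cancel. What remains is $2\beta^2\delta^2t^2$ plus a quadratic form in $u$ that is at most $2b^2\|u\|^2$.

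Multiply the heavy blocks by $\sqrt{1-2\beta^2\delta^2}$. The squared norms of all $J+3$ blocks now add up to $t^2+Q(u)$, with $0\le Q(u)\le\|u\|^2/h$.

*Step 4: the minimizer.* By (9), the sum of the norms of these blocks has a $t$-subgradient equal to
$$\Psi(u,t)+H_{\delta t}\rho(u)+O(\delta).$$
By (7), (8) and the rate of increase in Step 2, this is positive at $t=f(u)+C_2/L$ and negative at $t=f(u)-C_2/L$, for a large constant $C_2$. Every minimizer in $t$ lies between these two points.

Do this for each of the $h$ future entries. The forms $Q$ add up to at most $\|u\|^2$, so $p$ further rows depending only on $u$ make the family tight. The objective separates over the future entries. Lemma 2.1 therefore gives accuracy $C/L$ with kernel size
$$O(\delta^{-4})=O\big(L^{(1+\eta)(2p-4+4\eta)}\big).$$
Taking $L=\lceil C/\epsilon\rceil$ and decreasing $\eta$ proves (a).

If tightness is not required, it is enough that the error in (9) be $O(1/L)$. Then $J=\lceil(L/\delta)^2\rceil=L^{p+O(\eta)}$ suffices, as claimed in Section 3.3.

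#### 4.2.3 A Rule That Oscillates on Every Slice

**Lemma 4.4.** *For $p\ge4$ and large $l$, there is a harmonic $Y$ of degree $l$ with $\|Y\|_\infty\le1$ and the following property, where $\kappa=c/\log l$. On every slice with $|\theta|\le1/2$, both $|Y|\mathbf 1_{\{Y\ge\kappa/8\}}$ and $|Y|\mathbf 1_{\{Y\le-\kappa/8\}}$ have mean at least $\kappa/8$.*

*Proof.* Let $Z$ be the Gaussian harmonic with covariance $P_{l,p}(\langle u,u'\rangle)$. By Bernstein's inequality, $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ on a $1/(2l)$-net. So $\|Z\|_\infty\le C\sqrt{\log l}$ with probability at least $3/4$.

On a fixed slice, the mean of $Z^2$ has the form $\sum_i\mu_i\xi_i^2$. Here the $\xi_i$ are independent standard Gaussians, $\mu_i\ge0$ and $\sum_i\mu_i=1$. Moreover, $\sum_i\mu_i^2$ is the mean of $P_{l,p}(\cos\vartheta)^2$ over pairs of points of the slice, where $\vartheta$ is their distance in $\mathbb S$.

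By (3), this integrand is at most $C/(l\sin\vartheta)$. If $\vartheta'$ is the angle between the points as seen from the center of the slice, then $\sin\vartheta\ge\frac34\sin\vartheta'$. The slice has dimension at least two, so $1/\sin\vartheta'$ has bounded mean. Thus $\sum_i\mu_i^2\le C/l$.

The Laurent–Massart inequality [19] states that
$$\Pr\Big[\sum_i\mu_i(\xi_i^2-1)\le-2\|\mu\|\sqrt t\Big]\le e^{-t}.$$
So the mean of $Z^2$ is below $1/2$ with probability at most $e^{-cl}$. Take a union bound over an $l^{-2}$-net of the parameters $(e,\theta)$. On the first event, $Z^2$ is $Cl\log l$-Lipschitz. Hence some $Z$ has $\|Z\|_\infty\le C\sqrt{\log l}$ and mean square at least $1/4$ on all the slices.

Put $Y=Z/\|Z\|_\infty$. On each slice $|Y|\ge Y^2$ has mean at least $\kappa$, while $Y$ has mean $O(1/l)$ by (3). So the positive and negative parts of $Y$ each have mean at least $\kappa/4$. Discarding values below $\kappa/8$ proves the lemma. ∎

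#### 4.2.4 Lower Bound

Let $l$ be odd and put $f=Y/l$. By Bernstein's inequality, $f\in\mathcal L$. Put $\epsilon'=c_0\kappa/l$, where $c_0\le1/16$ is a small constant chosen below. Suppose that $A$ realizes $f$ within $\epsilon<\epsilon'$.

By Lemma 2.1, $N_A(x)=\sum_{j\le q}\|B_jx\|$ with tight blocks. Let $\mu$ be the sum over $j$ of the laws of $B_j^T\xi$, where $\xi$ is uniform on the unit circle. Then $\mu$ has mass $q$, is supported in the unit ball, and satisfies
$$N_A(x)=\frac\pi2\int|\langle a,x\rangle|\,d\mu(a),\qquad\int aa^T\,d\mu(a)=\tfrac12I_m.\tag{10}$$
Write $a=(b,w)\in\mathbb R^p\times\mathbb R$. Changing signs, we may assume $w\ge0$.

Put $t(u)=f(u)-\epsilon'\operatorname{sign}Y(u)$. This point lies below all minimizers when $Y(u)>0$, and above them when $Y(u)<0$. So the product of $Y(u)$ with any subgradient of $N_A(u,\cdot)$ at $t(u)$ is nonpositive. Integrating over $u$ gives
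$$\int I(a)\,d\mu(a)\le0,\qquad I(a):=w\int Y(u)\operatorname{sign}(\langle b,u\rangle+w\,t(u))\,du.\tag{11}$$

We claim that every $a\ne0$ satisfies
$$I(a)\ge\frac{c\kappa^2}{l}\,\frac{w^2}{\|a\|}-Cl^{-p/2}w.\tag{12}$$
This is trivial if $w=0$. Suppose $w>0$ and $b\ne0$, and put
$$e=b/\|b\|,\qquad\omega=\min\Big\{\frac12,\frac{\kappa w}{16\,l\,\|b\|}\Big\}.$$
Then $I(a)/w=\lambda_l(0)Y(e)+\int\Delta$, where
$$\Delta(u)=Y(u)\big[\operatorname{sign}(\langle b,u\rangle+w\,t(u))-\operatorname{sign}\langle b,u\rangle\big].$$
The first term is $O(l^{-p/2})$ by (4). For the second, we make three observations.

1. Where $|Y|\ge c_0\kappa$, we have $tY\ge0$, and so $\Delta\ge0$.
2. Where $|Y|\ge\kappa/8$, we also have $|t|\ge\kappa/(16l)$. If in addition $\langle e,u\rangle$ has sign opposite to $Y$ and modulus below $\omega$, then $\Delta=2|Y|$. By Lemma 4.4 and integration over slices, these points contribute at least $c\kappa\omega$.
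3. Where $|Y|<c_0\kappa$, we have $\Delta\ge-2c_0\kappa$ and $|t|\le\kappa/(16l)$. So $\Delta$ vanishes there outside a slab of measure at most $C\omega$. These points contribute at least $-Cc_0\kappa\omega$.

For small $c_0$ we get $\int\Delta\ge c\kappa\omega$. Since $\omega\ge\kappa w/(16l\|a\|)$, (12) follows.

If $b=0$, average Lemma 4.4 over all equators. This gives $I(a)\ge w(\kappa/4-c_0\kappa)$, so (12) holds in this case too.

Let $X=\int_{a\ne0}w^2/\|a\|\,d\mu$. By (10),
$$X\ge\int w^2\,d\mu=\frac12,\qquad\int\|a\|\,d\mu\le\sqrt{qm/2}.$$
Now (11), (12) and the Cauchy–Schwarz inequality give
$$c\kappa^2l^{p/2-1}X\le\int w\,d\mu\le X^{1/2}(qm/2)^{1/4}.$$
Therefore $q\ge c\kappa^8l^{2p-4}$. Finally, choose an odd $l$ of order $1/(\epsilon\log(1/\epsilon))$, with a constant small enough that $\epsilon<\epsilon'$. This proves (b). ∎

### 4.3 Proof of Theorem 3.3

For fixed $A$, the objective is a norm. So $F_A$ is odd, and over $\mathbb S$ it is bounded and has a closed graph. If $A$ realizes $f$ within $\epsilon$, it follows that
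$$\|f(u)+f(-u)\|\le2\epsilon,\qquad\limsup_{u'\to u}\|f(u')-f(u)\|\le2\epsilon.$$
Letting $\epsilon\to0$ proves necessity.

Conversely, a continuous odd map is a uniform limit of odd Lipschitz maps. For $p\ge4$, apply Theorem 3.2(a) with a suitable $\Lambda$.

For $p<4$, extend the Lipschitz map homogeneously to $\mathbb R^p$, and regard it as a map on $\mathbb R^4$ that ignores the extra coordinates. Realize its restriction to the sphere, and delete the columns of $A$ belonging to the extra coordinates. The remaining matrix is orthonormal and realizes the original map. ∎

### 4.4 Proof of Theorem 3.4

We first use the finite difference argument of [12]. Since $\sigma$ is analytic and not a polynomial, some $b$ has $\sigma^{(i)}(b)\ne0$ for all $0\le i\le n$. Consider the forward difference quotient of multi-order $\alpha$ and step $\tau$ of the function $w\mapsto\sigma(b+\langle w,\xi\rangle)$ at $w=0$. As $\tau\to0$ it tends to $\sigma^{(|\alpha|)}(b)\xi^\alpha$, uniformly on bounded sets. For $|\alpha|\le n$, these quotients use only $W=\binom{n+d}{d}$ values of $w$. So on bounded sets $g$ is a uniform limit of networks of width $W$.

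Write $g_t(x)=g(x_{t-1},\dots,x_{t-d})$, and fix $\zeta>0$. By (5), for each $t>p$ there is a sum $\nu_t$ of $W+1$ block norms, depending only on $x_1,\dots,x_t$, such that
$$\left|\nu_t(x)-\nu_t^0(x_1,\dots,x_{t-1})-\tfrac12(x_t-g_t(x))^2\right|\le\zeta\qquad(x\in\mathcal X,\ x_1=1).$$
Choose $\varrho>0$ so small that $\sum_{j>t}\varrho^{j-t}\nu_j\le\zeta$ on $\mathcal X$ for every $t>p$. Apply Lemma 4.1 to $\nu=\sum_{t>p}\varrho^t\nu_t$. The number of blocks is $h(W+1)+J_0\le C(d,n,\Lambda)m^2/p$.

Fix $y\in\mathcal Y$. Let $x$ minimize $N_A$, or equivalently $\nu$, among the points of $\mathcal X$ with the same past as $y$. Let $\bar g_t$ be $g_t$ clipped to $[1/(2\Lambda),2\Lambda]$. Compare $x$ with the point obtained by replacing $x_t$ by $\bar g_t(x)$. The terms $\nu_j$ with $j<t$ do not change, so
$$\tfrac12(x_t-\bar g_t(x))^2\le\tfrac12(x_t-g_t(x))^2-\tfrac12(\bar g_t(x)-g_t(x))^2\le3\zeta.$$
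The functions $\bar g_t$ are Lipschitz on $\mathcal X$, and $y_t=\bar g_t(y)$. Induction on $t$ gives $\|x-y\|\le C(m,g,\Lambda)\sqrt\zeta$.

For small $\zeta$, every such $x$ is within $\epsilon$ of $y$, and its future lies in the interior of the box. By convexity, $x$ then solves (1). The solution set of (1) is convex and meets the box only at such points, so it contains nothing else. ∎

## 5 Conclusion

LbCNNM was designed to exploit convolutional low-rankness, but it can approximate every continuous scale-equivariant forecasting rule. On positive series its kernel size plays the role of a network's width, and orthonormality costs only a fixed number of rows. On sign-changing series with the full kernel, the exponent for one-step Lipschitz rules rises from $p-1$ to $2p-4$. It remains open whether a half-size kernel avoids this increase, and whether transformations like those constructed here can be learned efficiently from data.
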